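# Formigrams: Direct Proofs of Hardness and Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Formigrams record how the clusters of a dynamic dataset merge and split over time. Kim and Mémoli introduced them together with an interleaving distance and stated three principal results: the distance equals twice the Gromov-Hausdorff distance on dendrograms, it is NP-hard to approximate within factors below 6, and single linkage clustering of dynamic metric spaces is stable with respect to it.

We derive all three from a single implication that defines the distance. Stability follows by transporting block labels across a correspondence, with no chains of points to lift.

For hardness, we replace the detour through ultrametric spaces and an external inapproximability theorem by an elementary reduction from graph 3-coloring. The earlier argument covers only factors below 3. Ours proves the full statement, and applies unchanged to every constant factor.

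## 1 Introduction

A dendrogram describes clusters that only merge. Groups of moving animals also break apart, and the *formigrams* of Kim and Mémoli [9] allow for this. Formigrams are compared by an interleaving distance $d_I^F$, and dynamic metric spaces by a related distance $d_I^{\mathrm{dyn}}$.

The paper [9] leads to a complexity theorem for $d_I^F$ [9, Theorem 3] and a stability theorem [9, Theorem 5]. The former is deduced from an identity for dendrograms [9, Theorem 2]. Since none of these is designated as the main theorem, we prove all three. The only external result we use is that deciding whether a graph is 3-colorable is NP-complete [8].

**Related work.** The hardness proof in [9] is a chain of reductions. It runs from 3-partition to a bijective version of the Gromov-Hausdorff distance, then to the Gromov-Hausdorff distance $d_{\mathrm{GH}}$ between ultrametric spaces, and finally to $d_I^F$. The first two steps are imported from Schmiedl [12, Corollary 3.8], whose result, as quoted in [9], excludes approximation factors below 3. The last step is the identity $d_I^F=2d_{\mathrm{GH}}$. Doubling an objective does not change approximation ratios, so this argument does not reach the factors in $[3,6)$ that the theorem includes.

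Our reduction adapts two known ideas.

- The first is to relax a constraint problem by allowing signed integer combinations of local assignments. These are the super-assignments that Dinur [7] used to obtain much larger gaps for lattice problems. We index our unknowns by bounded sets of variables, as Sherali and Adams [13] do. Barto and Kozik [3] showed that such indexing can create gaps without the PCP theorem.
- The second is to compare the local solutions of a linear system with those of its homogenization. This goes back to Cai, Fürer and Immerman [5], and the form closest to ours is in [2, Section 6.2]; see also [4].

The stability proof in [9] lifts a chain of nearby points through a correspondence, choosing a partner for each point and a time for each link. The longer treatment [10] works with dynamic graphs, tripods and smoothing. Reading an interleaving one pair of points at a time, as we do, is a theme of [11]. The description of single linkage as a finest partition is standard, and static stability is proved in [6].

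**Our contributions.**

1. We prove the complexity theorem with two elementary lemmas (Theorem 2). The proof needs no ultrametrics, no Gromov-Hausdorff distance and no earlier inapproximability result. We know of no previous proof for the whole stated range. This is the substantially new part of the paper.
2. We prove the dendrogram identity as one equivalence rather than two inequalities (Theorem 1), and the stability theorem without lifting chains (Theorem 3). The original proofs of these results were already short. Ours use the same underlying facts and remove the bookkeeping.

## 2 Background

### 2.1 Formigrams and dendrograms

**Sub-partitions.** Throughout, $X$ and $Y$ are non-empty finite sets. A *sub-partition* of $X$ is a partition of a subset of $X$. We write "$x\sim x'$ in $P$" if some block of $P$ contains both points. In particular, $x\sim x$ in $P$ means that $x$ occurs in $P$.

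We say that $P$ *refines* $Q$ if $x\sim x'$ in $P$ implies $x\sim x'$ in $Q$. The *join* of a family of sub-partitions is the finest sub-partition that they all refine.

**Formigrams.** A *formigram* $\theta_X$ assigns a sub-partition of $X$ to each $t\in\mathbf R$, subject to three conditions.

1. Every bounded interval contains only finitely many discontinuities. The set of discontinuities is denoted $\mathrm{crit}(\theta_X)$.
2. The times at which a given point occurs form a non-empty closed interval, its *lifespan*.
3. For each $c$, the value $\theta_X(t)$ refines $\theta_X(c)$ for all $t$ close enough to $c$.

**Dendrograms.** A *dendrogram* is a right-continuous formigram that is empty for $t<0$, consists of all singletons at $t=0$, only coarsens as $t$ grows, and eventually equals $\{X\}$. The first time at which $x\sim x'$ is denoted $u_X(x,x')$. This defines an ultrametric on $X$.

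### 2.2 Distances

**The Gromov-Hausdorff distance.** A *correspondence* is a set $R\subset X\times Y$ that projects onto both factors. If $(x,y)\in R$, we call $x$ and $y$ *partners*. Given metrics $d_X$ and $d_Y$, the *distortion* of $R$ is
$$\max_{(x,y),(x',y')\in R}|d_X(x,x')-d_Y(y,y')|.$$
The distance $d_{\mathrm{GH}}$ is half the least distortion of a correspondence. For dendrograms, it is computed from their ultrametrics.

**The interleaving distance.** Put $[t]^\varepsilon:=[t-\varepsilon,t+\varepsilon]$, and let $\bigvee_{[t]^\varepsilon}\theta_Y$ be the join of the values of $\theta_Y$ on this interval. A correspondence $R$ is an *$\varepsilon$-correspondence* if, for all $(x,y),(x',y')\in R$ and all $t\in\mathbf R$,
$$x\sim x'\text{ in }\theta_X(t)\quad\Longrightarrow\quad y\sim y'\text{ in }\bigvee_{[t]^\varepsilon}\theta_Y, \tag{1}$$
and the same holds with $X$ and $Y$ exchanged. The distance $d_I^F(\theta_X,\theta_Y)$ is the infimum of the $\varepsilon\ge0$ for which such an $R$ exists, with $\inf\emptyset=\infty$.

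This is the definition of [9, Section 3.2], where the case $(x,y)=(x',y')$ is listed separately. If $x$ and $y$ have lifespans $[a,b]$ and $[a',b']$, that case, taken in both directions, says exactly that
$$|a-a'|\le\varepsilon\quad\text{and}\quad|b-b'|\le\varepsilon. \tag{2}$$

## 3 The distance between formigrams

### 3.1 The case of dendrograms

**Theorem 1.** *Any two dendrograms satisfy $d_I^F(\theta_X,\theta_Y)=2\,d_{\mathrm{GH}}(\theta_X,\theta_Y)$.*

*Proof.* Since $\theta_Y$ only coarsens, the join in (1) is $\theta_Y(t+\varepsilon)$. So (1) reads
$$u_X(x,x')\le t\ \Longrightarrow\ u_Y(y,y')\le t+\varepsilon.$$
This holds for all $t$ if and only if $u_Y(y,y')\le u_X(x,x')+\varepsilon$. By symmetry, the $\varepsilon$-correspondences are exactly the correspondences of distortion at most $\varepsilon$. $\square$

### 3.2 Complexity

The next theorem contains [9, Theorem 3], which is the case $\rho<6$. Its proof does not use Theorem 1.

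**Theorem 2 (Hardness of approximating $d_I^F$).** *Let $\rho>1$ be any constant. If $d_I^F(\theta_X,\theta_Y)$ can be approximated within the factor $\rho$ in time polynomial in $|X|$, $|Y|$, $|\mathrm{crit}(\theta_X)|$ and $|\mathrm{crit}(\theta_Y)|$, then $P=NP$.*

Fix an integer $K\ge1$. By a *system* we mean a non-empty list of equations in unknowns $\mu_1,\dots,\mu_n$, each of one of the forms
$$\mu_i+\mu_j=\mu_k,\qquad \mu_i=0,\qquad \mu_i=1.$$
The indices need not be distinct. A solution is *Boolean* if its entries lie in $\{0,1\}$, and *small* if its entries are integers in $[-K,K]$.

**From graphs to systems.** The idea is that, when a graph has no proper coloring, any event of non-zero signed measure contains two disjoint events of non-zero measure.

**Lemma 1.** *From a graph $G$ one can construct in polynomial time a system that has a Boolean solution if $G$ is 3-colorable, and no small solution otherwise.*

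*Proof.* Let $V$ be the vertex set, and let $\Omega=\{1,2,3\}^V$ be the set of all colorings, proper or not. A set $A\subset\Omega$ is *determined by* $S\subset V$ if membership in $A$ depends only on the colors of the vertices in $S$. Call $A$ *local* if it is determined by at most $4K$ vertices. Take one unknown $\mu(A)$ for each local set, and impose:

- $\mu(\Omega)=1$;
- $\mu(A)+\mu(B)=\mu(A\cup B)$ whenever $A$, $B$ and $A\cup B$ are local and $A\cap B=\emptyset$;
- $\mu(A)=0$ whenever there is an edge that is monochromatic under every coloring in $A$.

There are $O(|V|^{4K})$ local sets, each given by a list of vertices and a truth table of constant size. So the system can be written down in polynomial time. A proper coloring $\omega$ gives a Boolean solution, with $\mu(A)=1$ exactly when $\omega\in A$.

Now suppose that $G$ is not 3-colorable and that $\mu$ is an integer solution. We claim that for $j=0,\dots,2K$ there are $j+1$ pairwise disjoint sets with non-zero $\mu$, all determined by one set $S$ of at most $2j$ vertices. For $j=0$, take $\Omega$.

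Given such a family with $j<2K$, pick a member $A$. By additivity, each vertex $v$ has a color $c(v)$ for which
$$A_v:=\{\omega\in A:\omega(v)=c(v)\}$$
satisfies $\mu(A_v)\ne0$. The coloring $c$ is not proper, so $c(u)=c(v)$ for some edge $uv$. Then $\mu(A_u\cap A_v)=0$, and hence $\mu(A_v\setminus A_u)=\mu(A_v)\neq0$. Replace $A$ by the two sets $A_u$ and $A_v\setminus A_u$, and add $u,v$ to $S$. Every set used here is determined by at most $2j+2\le4K$ vertices, and is therefore local. This proves the claim.

Among the final $2K+1$ sets, some $K+1$ have values of the same sign. Their union $U$ is local and $|\mu(U)|\ge K+1$. So $\mu$ is not small. $\square$

**From systems to formigrams.** Each point will be a solution of a single equation. Its birth time records the size of the solution, its death time identifies the equation, and its blocks record the values of the unknowns.

**Lemma 2.** *From a system one can construct in polynomial time formigrams $\theta_X$ and $\theta_Y$ such that:*

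*(a) if there is a Boolean solution, then $d_I^F(\theta_X,\theta_Y)\le1$;*

*(b) if $d_I^F(\theta_X,\theta_Y)<K$, then there is a small solution.*

*Proof.* Put $q:=3K+1$. Number the equations $e=1,\dots,m$, and let $V_e$ be the set of indices occurring in equation $e$. For $z:V_e\to\mathbf Z/q\mathbf Z$, represent each value by an integer of least absolute value, and let $\|z\|$ be the largest of these absolute values. Thus $\|z\|\le q/2$.

Let $Y$ consist of the pairs $(e,z)$ such that $z$ satisfies equation $e$ modulo $q$. Define $X$ in the same way, after replacing each equation $\mu_i=1$ by $\mu_i=0$. In particular, $(e,0)\in X$ for every $e$. Both formigrams are given by the same rules:

- The lifespan of $(e,z)$ is $[\,\|z\|,\ q(n+e)\,]$.
- At time $qi$, for $i=1,\dots,n$, the points $(e,z)$ with $i\in V_e$ are grouped into blocks according to the value $z(i)$.
- In all other cases, a point forms a singleton block during its lifespan.

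Every point is present at each of the times $q,2q,\dots,nq$. Lifespans are closed and larger blocks occur only at these instants, so the three formigram conditions hold. Each formigram has at most $mq^3$ points and at most $q+n+m$ critical times, all of them integers in $[0,q(n+m)]$.

(a) Let $\mu$ be a Boolean solution. The translation
$$\varphi(e,z):=(e,\ z+\mu|_{V_e})$$
is a bijection $X\to Y$. It preserves death times and moves birth times by at most 1, which gives (2) with $\varepsilon=1$. Distinct points share a block only at a time $qi$, and $\varphi$ carries the blocks of $\theta_X(qi)$ onto those of $\theta_Y(qi)$. So the graph of $\varphi$ is a 1-correspondence.

(b) Let $R$ be an $\varepsilon$-correspondence with $\varepsilon<K$. For each $e$, choose a partner of $(e,0)$. Distinct death times differ by at least $q$, so by (2) this partner has the form $(e,z_e)$. Comparing birth times gives $\|z_e\|\le K$.

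Suppose that $i\in V_e\cap V_f$ with $e\ne f$. Then $(e,0)\sim(f,0)$ in $\theta_X(qi)$. At every time in $[qi]^\varepsilon$ other than $qi$, all blocks of $\theta_Y$ are singletons. Hence the join over this interval is $\theta_Y(qi)$, and (1) gives $z_e(i)=z_f(i)$.

The $z_e$ are therefore the restrictions, modulo $q$, of one integer vector $\mu\in[-K,K]^n$. At $\mu$, the two sides of each equation are congruent modulo $q$ and differ by at most $3K<q$. So they are equal, and $\mu$ is a small solution. $\square$

*Proof of Theorem 2.* Choose $K>\rho^2$, and apply Lemmas 1 and 2 to a graph $G$. The resulting distance $d$ is at most 1 if $G$ is 3-colorable, and at least $K$ otherwise. Any estimate between $d/\rho$ and $\rho d$ is at most $\rho$ in the first case and exceeds $\rho$ in the second. It therefore decides 3-colorability. $\square$

## 4 Application: Clustering of dynamic metric data

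### 4.1 Dynamic metric spaces and $\delta$-clustering

**Dynamic metric spaces (DMSs).** A DMS $\gamma_X$ is a family of pseudo-metrics $d_X(t)$ on $X$ that depends continuously on $t\in\mathbf R$ and is a metric for at least one $t$. A correspondence $R$ is an *$\varepsilon$-correspondence* between $\gamma_X$ and $\gamma_Y$ if
$$\min_{s\in[t]^\varepsilon}d_Y(s)(y,y')\le d_X(t)(x,x')$$
for all $(x,y),(x',y')\in R$ and all $t$, and likewise with $X$ and $Y$ exchanged. The infimum of the $\varepsilon\geq 0$ admitting such an $R$ is $d_I^{\mathrm{dyn}}(\gamma_X,\gamma_Y)$.

**$\delta$-clustering.** For $\delta\ge0$, let $C_\delta(\gamma_X)(t)$ be the finest partition of $X$ in which $x\sim x'$ whenever $d_X(t)(x,x')\le\delta$. This is single linkage clustering at scale $\delta$.

In [9] the DMSs are assumed to be tame, so that $C_\delta(\gamma_X)$ is a formigram. Condition (1) makes sense for arbitrary partition-valued functions, and the proof below applies with or without tameness.

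### 4.2 Stability

**Theorem 3 (Stability).** *Let $\gamma_X,\gamma_Y$ be DMSs and let $\delta\ge0$. Then $\theta_X:=C_\delta(\gamma_X)$ and $\theta_Y:=C_\delta(\gamma_Y)$ satisfy*
$$d_I^F(\theta_X,\theta_Y)\le d_I^{\mathrm{dyn}}(\gamma_X,\gamma_Y).$$

*Proof.* Let $R$ be an $\varepsilon$-correspondence between the DMSs, and fix $t$. Label each $y\in Y$ by its block $g(y)$ in $\bigvee_{[t]^\varepsilon}\theta_Y$. For $(x,y),(x',y')\in R$,
$$d_X(t)(x,x')\le\delta\ \Longrightarrow\ \min_{s\in[t]^\varepsilon}d_Y(s)(y,y')\le\delta\ \Longrightarrow\ g(y)=g(y').$$
Taking $x=x'$ shows that all partners of $x$ have the same label, which we call $f(x)$. The general case shows that points within distance $\delta$ at time $t$ lie in the same fiber of $f$. Since $\theta_X(t)$ is the finest partition with this property, $f$ is constant on its blocks. This is (1), and the other direction is symmetric. $\square$

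## 5 Conclusion and Discussion

We obtained the dendrogram identity, the complexity theorem and the stability theorem of [9] directly from condition (1). In the hardness proof, birth times can move slightly, while death times and blocks must be matched exactly. This turns a gap between Boolean and small solutions into a gap between distances. The same construction applies to the Gromov-Hausdorff distance between general finite metric spaces (Appendix A).

Our hard instances are not dendrograms. For that subclass we do not improve on the factor 3 obtained from [12] and Theorem 1.

## References

[1] P. K. Agarwal, K. Fox, A. Nath, A. Sidiropoulos, and Y. Wang. Computing the Gromov-Hausdorff distance for metric trees. *ACM Transactions on Algorithms*, 14(2), 2018.

[2] A. Atserias, L. Mančinska, D. E. Roberson, R. Šámal, S. Severini, and A. Varvitsiotis. Quantum and non-signalling graph isomorphisms. *Journal of Combinatorial Theory, Series B*, 136:289–328, 2019. arXiv:1611.09837.

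[3] L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. In *Proc. SODA*, 2022. arXiv:2107.09423.

[4] C. Berkholz and M. Grohe. Linear Diophantine equations, group CSPs, and graph isomorphism. In *Proc. SODA*, 2017. arXiv:1607.04287.

[5] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

[6] G. Carlsson and F. Mémoli. Characterization, stability and convergence of hierarchical clustering methods. *Journal of Machine Learning Research*, 11:1425–1470, 2010.

[7] I. Dinur. Approximating SVP$_\infty$ to within almost-polynomial factors is NP-hard. *Theoretical Computer Science*, 285(1):55–71, 2002.

[8] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

[9] W. Kim and F. Mémoli. Formigrams: Clustering summaries of dynamic data. In *Proc. 30th Canadian Conference on Computational Geometry*, 2018.

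[10] W. Kim and F. Mémoli. Stable signatures for dynamic graphs and dynamic metric spaces via zigzag persistence. arXiv:1712.04064, version of August 2018.

[11] W. Kim, F. Mémoli, and A. Stefanou. Interleaving by parts: Join decompositions of interleavings and join-assemblage of geodesics. arXiv:1912.04366.

[12] F. Schmiedl. Computational aspects of the Gromov–Hausdorff distance and its application in non-rigid shape matching. *Discrete & Computational Geometry*, 57(4):854–880, 2017.

[13] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.

## Appendix A

The following by-product is not used above. It may be compared with the hardness of factors below 3 for metric trees [1] and ultrametric spaces [12].

**Theorem 4.** *Unless $P=NP$, the Gromov-Hausdorff distance between finite metric spaces has no polynomial-time approximation within any constant factor.*

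*Proof.* Start with the system of Lemma 1, repeating an equation if necessary so that $m\ge2$. Take $q$, $X$ and $Y$ from the proof of Lemma 2, and add a point $*$ to each of $X$ and $Y$. Define symmetric weights on pairs of distinct points by
$$w(*,(e,z)):=q(e+1)+\|z\|,$$
$$w((e,z),(f,z')):=\begin{cases}0&\text{if $z$ and $z'$ agree on $V_e\cap V_f$,}\\ q&\text{otherwise.}\end{cases}$$
Put $M:=q(m+2)$, and let the distance between distinct points be $M+w$. These distances lie in $[M,2M]$, so they define metrics.

If the system has a Boolean solution, the translation $\varphi$, extended by $\varphi(*)=*$, has distortion at most 1.

Conversely, consider a correspondence of distortion at most $K$. Since $M>K$, it is the graph of a bijection $\psi$. Suppose that $\psi(*)\ne*$. As $|X|\ge2$, there is $p\in X$ with $\psi(p)\ne*$. Then $w(*,p)\ge2q$ while $w(\psi(*),\psi(p))\le q$, which is impossible because $q>K$. So $\psi(*)=*$.

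Write $\psi(e,0)=(e',z_e)$. Comparing distances to $*$ gives
$$\bigl|\,q(e'-e)+\|z_e\|\,\bigr|\le K.$$
Since $\|z_e\|\le q/2$ and $K<q/2$, it follows that $e'=e$ and $\|z_e\|\le K$.

For $e\neq f$, the pair $(e,0),(f,0)$ has weight 0, so its image cannot have weight $q$. Thus the $z_e$ agree on common indices. As in the last paragraph of the proof of Lemma 2, they yield a small solution.

Consequently $2d_{\mathrm{GH}}\le1$ if the graph is 3-colorable, and $2d_{\mathrm{GH}}>K$ otherwise. Since $K$ is an arbitrary constant, the theorem follows. $\square$
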